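# When Do a Few Human Queries Suffice? Minimax Dispatching with Interacting Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system scores all $J$ factors of a case, and a human can re-evaluate only $k$ of them. We ask when this recovers the outcome of a full human review, assuming the outcome is a known, bounded, multilinear function of the factors with interactions of order at most $r$.

Suppose the AI scores are conditionally unbiased, with independent sub-Gaussian errors of variance at most $\sigma^2$. We show that one batch of $k$ queries, chosen from the AI scores, has mean squared error $O_r(\sigma^2/k)$. The bound holds for every $J$ and every joint distribution of the factors, and its rate is optimal even among sequential rules.

For monotone outcomes we determine exactly which ingredients this worst-case rate needs. A subset fixed in advance attains it **if and only if $r\le4$**. Independence of the errors can be dropped **if and only if $r\le2$**. For $r\ge3$, correlated errors with unchanged per-factor accuracy can keep the risk of every sequential rule at $\Omega_r(\sigma^2)$, for budgets up to $J^{1-1/\lceil r/2\rceil-o(1)}$.

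## 1 Introduction

An expert who assesses a manuscript, a patient file or a loan application forms many separate judgments and then combines them. The combination is seldom additive. Novelty counts for more when the proofs are correct, and both count for more when the problem matters. A language model can supply a rough version of every judgment cheaply, so the expert's time should go to the few that need it.

Tan, Sagan, Lei and Blanchet [2026] formalize this as *dispatching*: after the AI scores are seen, a budgeted subset of factors is sent to a human. They characterize the optimal rule and give a closed form under a linear model. In their peer-review data, three of ten aspects nearly reproduce a full review, and adapting the subset to the AI scores brings no gain. They caution that the success of the linear, non-adaptive rule may be special to their setting.

Their characterization identifies the best rule but does not say how good it is. This leaves three questions. Does a small budget suffice when there are many dependent, interacting factors? When must the subset depend on the AI scores? And what must be assumed about the AI's errors? We answer all three in the minimax sense, for bounded multilinear outcomes of fixed order.

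**Our contributions.**

- **A budget independent of $J$.** With unbiased, independent, sub-Gaussian AI errors, an explicit rule has risk $O_r(\sigma^2/k)$ at every value of the factors. It does not need to know their distribution (Theorem 1).
- **The threshold for adaptivity.** Under the same errors, a fixed priority list attains this rate for every monotone outcome of order at most four. At order five, every fixed subset of $J/8$ factors can fail (Theorem 2).
- **The threshold for correlated errors.** For monotone outcomes of order at most two, the rate survives arbitrary dependence and bias in the errors. From order three, polynomially many sequential queries can be necessary (Theorem 3).

*Table 1: Worst-case risk over all $J$, monotone outcomes of order $r$, and distributions satisfying Assumption 1. Here $k\ge1$ and $0<\sigma\le1$. Constants depend only on $r$ and the sub-Gaussian scale.*

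| Order | Independent errors, non-adaptive | Independent errors, AI-adaptive or sequential | Dependent errors, any of the three |
|---|---|---|---|
| $r=1,2$ | $\Theta(\sigma^2/k)$ | $\Theta(\sigma^2/k)$ | $\Theta(\sigma^2/k)$ |
| $r=3,4$ | $\Theta(\sigma^2/k)$ | $\Theta(\sigma^2/k)$ | $\Omega(\sigma^2)$ |
| $r\ge5$ | $\Omega(\sigma^2)$ | $\Theta(\sigma^2/k)$ | $\Omega(\sigma^2)$ |

**Related work.** Three lines of research are closest.

1. *Selective human input.* Learning to defer hands whole cases to a human [Mozannar and Sontag, 2020]. Subset selection is usually analyzed against the best subset of the same size [Das and Kempe, 2011], whereas our benchmark is the full review. Debiasing noisy bits goes back to randomized response [Warner, 1965]. Correcting machine outputs by sampled residuals is the basis of prediction-powered inference [Angelopoulos et al., 2023].
2. *Bounded low-degree polynomials.* For independent uniform bits, such a polynomial is close to a function of few variables [Dinur et al., 2007], with better bounds after a random restriction [Bhattacharya, 2025]. These results do not cover arbitrary dependence among the factors. Lovett and Zhang [2023] give small fractional certificates at every input, which concern verifying an input that is already known.
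3. *Query lower bounds.* Without an AI signal, estimating a bounded polynomial of degree $r$ can take about $J^{1-1/r}$ queries [Aaronson and Ambainis, 2015; Bansal and Sinha, 2021; Sherstov et al., 2021]. Those polynomials are not monotone. Theorem 3 shows that monotonicity removes the polynomial cost in degree two and not in degree three.

We credit individual techniques where they are used.

## 2 Problem Setting

The human evaluations form a random vector $H\in[-1,1]^J$ with an arbitrary law. The outcome of a full review is
$$Y=f(H),\qquad f(x)=\sum_{T\subseteq[J],\ |T|\le r}b_T\,x_T,\qquad x_T=\prod_{j\in T}x_j .$$
The *aggregator* $f$ is known and satisfies $|f|\le1$ on the cube $[-1,1]^J$. We say it has *order* $r\ge1$. For binary factors, this covers every bounded sum of functions of at most $r$ factors each. We call $f$ *monotone* if it is nondecreasing in each coordinate on the cube.

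The AI signal $A=H+\xi$ is always observed. Fix a scale $B\ge3$.

**Assumption 1 (Calibrated AI).** For every $j$, almost surely,
$$\mathbb E[\xi_j\mid H]=0,\qquad \mathbb E[\xi_j^2\mid H]\le\sigma^2,\qquad \mathbb E[e^{\xi_j^2/B^2}\mid H]\le2 .$$

**Assumption 2 (Independent errors).** Given $H$, the errors $\xi_1,\dots,\xi_J$ are independent.

The error laws may be unknown and may depend on all of $H$. A known affine bias, such as systematic optimism, can be removed beforehand.

As a running example, let the factors be binary. Let the AI report each one correctly with probability $(1+\rho)/2$, independently, and divide its reports by $\rho$. We call this the *flip channel*. For $0<\sigma\le1$ and $\rho=(1+\sigma^2)^{-1/2}$, it satisfies both assumptions, and
$$1-\rho^2\ge\sigma^2/2,\qquad 1-\rho\ge\sigma^2/4. \tag{1}$$

A dispatching rule observes $H_S$ for a set $S$ of size at most $k$. It outputs a prediction $\widehat Y$ from $(A,H_S)$, and its *risk* is $\mathbb E(\widehat Y-Y)^2$. Rules may be randomized. We compare three nested classes:

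- *non-adaptive:* $S$ is chosen independently of $(A,H)$;
- *AI-adaptive:* $S$ is chosen in one batch after $A$ is seen;
- *sequential:* each query may depend on $A$ and on earlier answers.

Our lower bounds allow the rule to know the law of $(A,H)$, while our upper bounds do not use it. For a given law, one can fix the best random seed and predict by the conditional mean. Our upper bounds therefore also hold for the reward-maximizing rules of Tan et al. in the corresponding class.

Throughout, $C$ denotes a constant that depends only on $r$ and $B$.

## 3 Optimal Selection Rules

### 3.1 AI-adaptive selection: the optimal rate at every order

Write $\partial_Tf$ for the mixed derivative in the coordinates $T$. Define the *local relevance* of factor $j$ at $x\in\mathbb R^J$ by
$$\beta_j(x)=\Big(\sum_{T\ni j}\partial_Tf(x)^2\Big)^{1/2}. \tag{2}$$
When $f$ is linear, this is the absolute value of its $j$th coefficient.

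Our rule ranks factors by local relevance, using cross-fitting across the *factors* of a single case. Let $m=\lfloor k/2^{r+1}\rfloor$, and give each factor an independent uniform label $\ell_j\in\{0,\dots,r\}$. For each proper subset $U\subsetneq\{0,\dots,r\}$, fix a label $b(U)\notin U$ and do the following.

1. Form the pilot vector $y^U_j=|U|\,A_j\,\mathbf 1\{\ell_j=b(U)\}$.
2. Let $S_U$ consist of the $m$ factors with the largest $\beta_j(y^U)$, or of all factors if $m\ge J$.
3. Set $z^U_j=0$ if $\ell_j\notin U$. Otherwise set $z^U_j=H_j$ for $j\in S_U$ and $z^U_j=A_j$ for $j\notin S_U$.

The rule queries $\bigcup_US_U$ in one batch and predicts
$$\widehat Y=\sum_{U\subsetneq\{0,\dots,r\}}(-1)^{r-|U|}f(z^U). \tag{3}$$

**Theorem 1 (A budget independent of the number of factors).**

*(i) Let $f$ be any aggregator of order $r$, monotone or not. Under Assumptions 1 and 2, rule (3) satisfies, almost surely,*
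$$\boxed{\ \mathbb E\big[(\widehat Y-Y)^2\mid H\big]\le\frac{C\sigma^2}{k+1}.\ }$$

*(ii) Let $0<\sigma\le1$ and $J\ge2k\ge2$. For some monotone linear $f$ and some law satisfying both assumptions, every sequential rule has risk at least $\sigma^2/(8k)$.*

The proof (Appendix A) rests on three facts. Local relevances have a bounded sum at every point of the cube. Independent noise rarely shrinks a local relevance by a large factor, so the pilot finds the important factors. Finally, no monomial meets all $r+1$ labels, so selection and evaluation can use disjoint sets of AI errors.

**Interpretation.** Neither party achieves this guarantee alone. The AI alone fails already for $f(x)=x_1$. The human alone can need polynomially many queries (Appendix C.2). In (3), the human corrects the few factors that are decisive in this case, and the remaining AI errors average out. For fixed $r$, the running time is nearly linear in $J$ plus the number of monomials.

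### 3.2 Non-adaptive selection: optimal exactly up to order four

**Theorem 2 (When the subset must depend on the AI signal).**

*(i) Let $f$ be monotone of order $r\le4$. There is an ordering of the factors, depending only on $f$, with the following property. For every $k$, let $S$ be the first $k$ factors. Under Assumptions 1 and 2, the prediction $f(H_S,A_{S^c})$ has risk at most $C\sigma^2/(k+1)$.*

*(ii) Let $J\ge8$ and $0<\sigma\le1$. For some monotone $f$ of order five and some law satisfying both assumptions, every non-adaptive rule with $k\le J/8$ has risk at least $\sigma^2/100$.*

Part (i) follows from a Grothendieck-type inequality (Appendix B). Every monotone aggregator of order at most four admits a single probability vector $\pi$ with
$$\sum_{j}\frac{\partial_jf(x)^2}{\pi_j}\le C\qquad\text{for all }x\in[-1,1]^J. \tag{4}$$
The gradient may vary from case to case, but its squared mass stays on the same short list of factors. At order five, one group of factors can act as an address that makes any one of $\Omega(J)$ other factors decisive.

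### 3.3 Dependent errors: harmless exactly up to order two

**Theorem 3 (When independence is needed).**

*(i) Let $f$ be monotone of order $r\le2$. Assume only that $\mathbb E(A_j-H_j)^2\le\sigma^2$ for every $j$. A randomized non-adaptive rule, depending only on $f$ and $k$, has risk at most $36\sigma^2/(k+1)$.*

*(ii) For each $r\ge3$ there is $c_r>0$ with the following property. Let $\gamma>0$ and $0<\sigma\le1$, and let $J$ be large enough in terms of $r$ and $\gamma$. For some monotone $f$ of order $r$ and some law satisfying Assumption 1, every sequential rule with*
$$k\le J^{\,1-1/\lceil r/2\rceil-\gamma}$$
*has risk at least $c_r\sigma^2$. Under this law, $H$ is binary, and each $A_j$ has the same conditional distribution given $H$ as under the flip channel.*

For (i), monotonicity bounds the sum of the absolute coefficients, so one can sample terms. For (ii), the aggregator is built from many overlapping groups of factors, and it detects whether a few groups have failed as a whole. A rule with a small budget cannot tell this from scattered individual failures. Appendix C gives both proofs. Together, Theorems 1–3 establish Table 1.

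## 4 Discussion

In the peer-review study of Tan et al., a short fixed priority list performs as well as the learned rules. Theorem 2 shows that, under our error assumptions, the minimax optimality of such a list does not rely on linearity. It persists through four-way monotone interactions and arbitrary dependence among aspects.

Theorem 3 bears on how an AI system should be validated. Two systems can have identical error distributions on every single factor, while one needs a constant human budget and the other needs a polynomial one. Per-factor accuracy alone therefore cannot justify a small budget once three-way interactions are allowed.

**Limitations.**

- The aggregator is known and multilinear, and human answers are treated as ground truth. If $f(H)$ only approximates $Y$, its root mean squared error adds to the square roots of our upper bounds.
- The results are worst-case and give no useful numerical guarantee at $J=10$. On a particular distribution, adaptivity can help at any order.
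- The constant in Theorem 1 necessarily grows at least exponentially in $r$ (Remark 1).
- We do not know whether the exponent in Theorem 3(ii) is sharp.

## A AI-Adaptive Selection: Proof of Theorem 1

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. We use a standard moment bound. Let $q\ge2$, and let $\zeta_j$ be independent and centered with $\|\zeta_j\|_q\le b$. Then, for Euclidean vectors $v_T$,
$$\Big\|\sum_T v_T\zeta_T\Big\|_q^2\le\sum_T\big((q-1)b^2\big)^{|T|}\,|v_T|^2. \tag{5}$$
The scalar case follows by induction on the number of variables from the inequality $\|X+X'\|_q^2\le\|X\|_q^2+(q-1)\|X'\|_q^2$, which holds when $\mathbb E[X'\mid X]=0$ [Rio, 2009]. The vector case follows from the triangle inequality in $L^{q/2}$.

For a multilinear $g$ of degree at most $r$, put
$$N_g(x)=\Big(\sum_T\partial_Tg(x)^2\Big)^{1/2},$$
where the sum includes $T=\emptyset$. Thus $\beta_j=N_{\partial_jf}$.

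### A.1 Three properties of local relevance

**Lemma 1 (Variance).** *Let $\zeta$ have independent centered coordinates with variances at most $\min(\sigma^2,B^2)$, and let $\zeta_j=0$ for $j\in S$. Then*
$$\mathbb E\big(f(x+\zeta)-f(x)\big)^2\le C\sigma^2\sum_{j\notin S}\beta_j(x)^2 .$$

*Proof.* We have $f(x+\zeta)-f(x)=\sum_{\emptyset\ne T\subseteq S^c}\partial_Tf(x)\,\zeta_T$. The terms are orthogonal, and $\mathbb E\zeta_T^2\le\sigma^2B^{2r-2}$ for $1\le|T|\le r$. Each such $T$ contains some $j\notin S$. ∎

**Lemma 2 (Total relevance).** *Let $x$ lie in the cube.*

*(a) $\sum_j|\partial_jf(x)|\le2r^2$.*

*(b) There is a probability measure $\nu_x$ on the cube such that $N_g(x)\le C\,\mathbb E_{\nu_x}|g|$ for every multilinear $g$ of degree at most $r$.*

*In particular, $\sum_j\beta_j(x)\le C$.*

*Proof.* Part (a) is known [Filmus et al., 2016], and we recall the argument. The sum is convex in each coordinate, so we may assume $x$ is a vertex. Split the coordinates into two classes by the sign of $x_j\partial_jf(x)$. Multiplying the coordinates of one class by $t\in[-1,1]$ turns $f$ into a polynomial in $t$ of degree at most $r$, bounded by one. By Markov's polynomial inequality, its derivative at $t=1$ has absolute value at most $r^2$. This absolute value is the sum of $|\partial_jf(x)|$ over the class.

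For (b), the vector $(\partial_Tg(tx))_T$ is a polynomial in $t$ of degree at most $r$. Lagrange interpolation at $t_i=i/(2r)$, $0\le i\le r$, gives $N_g(x)\le C\sum_iN_g(t_ix)$. For uniform signs $\varepsilon$,
$$N_g(t_ix)\le2^r\|g(t_ix+\varepsilon/2)\|_2\le C\|g(t_ix+\varepsilon/2)\|_1 .$$
The first step uses orthogonality. The second uses (5) with $q=4$ and Hölder's inequality. Let $\nu_x$ be the law of $t_ix+\varepsilon/2$ with $i$ uniform. The last claim follows by applying (b) to each $\partial_jf$ and then using (a). ∎

**Lemma 3 (Stability).** *Let $g\not\equiv0$ be multilinear of degree at most $r$. Let $y$ have independent coordinates with mean $x$, and suppose $\|y_j-x_j\|_{8r}\le b$. There is $C'=C'(r,b)$ such that*
$$\|N_g(y)\|_8\le C'N_g(x),\qquad \|1/N_g(y)\|_2\le C'/N_g(x).$$

*Proof.* The function $N_g$ is positive everywhere, because a top-degree derivative is a nonzero constant. We compare derivatives of successive orders, as is done for Gaussian polynomials by Kelley and Meka [2022].

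Put $G_i=(\partial_Tg)_{|T|=i}$ and $n_i=|G_i(x)|$. In the Taylor expansion of $G_i(y)-G_i(x)$, each $\partial_Tg(x)$ with $|T|>i$ appears $\binom{|T|}{i}\le2^r$ times, and no other coefficient appears. Hence (5) gives
$$\|G_i(y)-G_i(x)\|_{8r}\le C'\max_{i'>i}n_{i'}, \tag{6}$$
where an empty maximum is zero. Summing over $i$ proves the first claim.

For the second, fix $K\ge1$ and choose $i$ to maximize $K^in_i$. Then
$$n_{i'}\le n_i/K\quad(i'>i),\qquad n_i\ge K^{-r}N_g(x)/\sqrt{r+1}.$$
By (6) and Markov's inequality, $|G_i(y)|<n_i/2$ has probability at most $C'K^{-8r}$. Since $N_g\ge|G_i|$ and $K$ is arbitrary,
$$\mathbb P\big(N_g(y)<tN_g(x)\big)\le C't^8\qquad\text{for all }t>0 .$$
Integrating this tail bound proves the claim. ∎

### A.2 The upper bound

Condition on $H=x$, and discard the factors with $\partial_jf\equiv0$. Put $x^U_j=x_j\mathbf 1\{\ell_j\in U\}$. Each monomial of $f$ misses at least one label, so $\sum_{U\subseteq\{0,\dots,r\}}(-1)^{|U|}f(x^U)=0$. Equivalently,
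$$f(x)=\sum_{U\subsetneq\{0,\dots,r\}}(-1)^{r-|U|}f(x^U).$$
By (3), it suffices to bound $\mathbb E(f(z^U)-f(x^U))^2$ for each $U$.

Condition further on the labels and on the errors of the factors labelled $b(U)$. This determines $S_U$. The errors entering $z^U$ remain independent and centered, because $b(U)\notin U$. Lemma 1 gives
$$\mathbb E\big(f(z^U)-f(x^U)\big)^2\le C\sigma^2\,\mathbb E\sum_{j\notin S_U}\beta_j(x^U)^2. \tag{7}$$

Now condition only on $H=x$. Both $x^U$ and $y^U$ have independent coordinates with $L^{8r}$ norms at most $C$. They have the same mean $\bar x=|U|x/(r+1)$, which lies in the cube.

Put $W=\sum_i\beta_i(y^U)$. Lemmas 2 and 3 give $\|W\|_4\le C\sum_i\beta_i(\bar x)\le C$. If $j\notin S_U$, then $(m+1)\beta_j(y^U)\le W$. Hölder's inequality and Lemma 3 therefore give
$$\mathbb E\big[\beta_j(x^U)^2\,\mathbf 1\{j\notin S_U\}\big]\le\frac{\|\beta_j(x^U)\|_8^2\ \|W\|_4\ \|1/\beta_j(y^U)\|_2}{m+1}\le\frac{C\beta_j(\bar x)}{m+1}.$$
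Sum over $j$ using Lemma 2 and substitute into (7). Since $m+1\ge(k+1)/2^{r+1}$, part (i) follows. ∎

### A.3 The lower bound

Let $f$ be the average of $2k$ factors. Let $H$ be uniform on $\{\pm1\}^J$, and use the flip channel. Given $A$ and the answers to any sequential rule, the unqueried factors are independent, each with variance $1-\rho^2$. At least $k$ relevant factors are unqueried. By (1), the risk is at least $k(\sigma^2/2)/(2k)^2=\sigma^2/(8k)$. ∎

## B Non-Adaptive Selection: Proof of Theorem 2

### B.1 Orders up to four

We use Krivine's [1979] rounding. There are maps $\Phi,\Psi$, sending unit vectors of a Hilbert space to unit vectors of another, such that
$$\langle\Phi(a),\Psi(b)\rangle=\sin(\tau\langle a,b\rangle),\qquad\langle\Phi(a),\Phi(a')\rangle=\sinh(\tau\langle a,a'\rangle),$$
where $\sinh\tau=1$. For a standard Gaussian process $G$ on the second space, it follows that
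$$\mathbb E\big[\operatorname{sgn}G(\Phi(a))\operatorname{sgn}G(\Psi(b))\big]=\kappa\langle a,b\rangle,\qquad\kappa=0.561\ldots \tag{8}$$

**Reduction to a cubic.** The odd part $h(x)=(f(x)-f(-x))/2$ has only terms of degrees one and three. Put $g_j=\partial_jh$. By monotonicity, $0\le\partial_jf\le2g_j$ on the cube. So it suffices to prove (4) for the $g_j$.

Write $g_j(x)=c_j+x^\top M_jx$, where $(M_j)_{il}$ is symmetric in all three indices. On the cube, $g_j\ge0$, and $\sum_jg_j\le\Gamma:=18$ by Lemma 2(a). Taking $x=0$ gives $c_j\ge0$ and $\sum_jc_j\le\Gamma$.

**The main inequality.** We claim that for every random vertex $X\in\{\pm1\}^J$,
$$\sum_j\|g_j(X)\|_2\le5\Gamma. \tag{9}$$
Let $u_j=g_j(X)/\|g_j(X)\|_2$, with $u_j=1$ if the denominator vanishes. By the symmetry of $M$,
$$\sum_j\|g_j(X)\|_2=\mathbb E\sum_ju_jg_j(X)\le\Gamma+\sum_i\sum_{j,l}(M_i)_{jl}\,\langle X_iu_j,X_l\rangle,$$
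where the inner products are taken in $L^2$. All the variables $X_iu_j$ and $X_l$ are unit vectors. Define random sign vectors by
$$z^i_j=\operatorname{sgn}G(\Phi(X_iu_j)),\qquad w_l=\operatorname{sgn}G(\Psi(X_l)).$$
By (8), the triple sum equals $\kappa^{-1}\sum_i\mathbb E[(z^i)^\top M_iw]$.

The point $(z^i-w)/2$ lies in the cube. Expanding $g_i((z^i-w)/2)\ge0$ gives
$$2(z^i)^\top M_iw\le2c_i+g_i(z^i)+g_i(w).$$
Since $X_i^2=1$, the Gram matrix of $(X_iu_j)_j$ does not depend on $i$. Hence neither does the law of $z^i$, and so $\sum_i\mathbb Eg_i(z^i)\le\Gamma$. Also $\sum_ig_i(w)\le\Gamma$. The triple sum is therefore at most $2\Gamma/\kappa\le4\Gamma$, which proves (9).

**One weight vector for all inputs.** This step is the factorization argument of Maurey [1974]. Given the law of $X$, let $\pi$ be the average of the uniform distribution and the distribution proportional to $\|g_j(X)\|_2$. If all these norms vanish, let $\pi$ be uniform. By (9),
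$$\mathbb E\sum_jg_j(X)^2/\pi_j\le50\Gamma^2.$$
The left side is linear in the law of $X$. It is continuous and convex on the compact set of probability vectors with all $\pi_j\ge1/(2J)$. The minimax theorem gives one $\pi$ for which the bound holds at every vertex. Convexity in each coordinate extends it to the cube, which proves (4).

**The rule.** Order the factors by decreasing $\pi_j$. Outside the first $k$ factors, $\pi_j\le1/(k+1)$. By Lemma 2(b), Jensen's inequality and (4),
$$\sum_{j\notin S}\beta_j(x)^2\le\frac C{k+1}\,\mathbb E_{\nu_x}\sum_j\frac{(\partial_jf)^2}{\pi_j}\le\frac C{k+1}.$$
Lemma 1 completes the proof of (i). ∎

### B.2 Order five

Here and in Appendix C we use the following fact. Given a polynomial that is bounded and monotone on a cube, the multilinear polynomial that agrees with it at the vertices has the same properties and no larger degree.

Let $n$ be the largest power of two with $2n\le J$, so $n>J/4$. We use two groups of factors $y,z\in[-1,1]^n$. Let $\chi_c$ be the rows of an $n\times n$ Hadamard matrix, and put $\hat y(c)=\langle y,\chi_c\rangle/n$. Following Ambainis and de Wolf [2014], we use these rows as addresses. Define
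$$F(y,z)=\frac15\Big(\sum_cz_c\,\hat y(c)^4+\frac4n\sum_iy_i\Big).$$
Since $\sum_c\hat y(c)^2\le1$, we have $|F|\le1$. The derivatives in $z$ are nonnegative, and
$$\partial_{y_i}F=\frac4{5n}\Big(1+\sum_cz_c\,\hat y(c)^3\chi_c(i)\Big)\ge0 .$$
So $F$ yields a monotone aggregator of order five.

Draw $c^\ast$ uniformly, set $y=\chi_{c^\ast}$, let $z$ consist of independent uniform signs, and use the flip channel. Then $Y$ equals $z_{c^\ast}/5$ plus a function of $y$. A non-adaptive rule with $k\le J/8$ misses $z_{c^\ast}$ with probability at least $1/2$. In that event, even if $y$ is revealed, $Y$ has conditional variance $(1-\rho^2)/25$. By (1), the risk is at least $\sigma^2/100$. ∎

**Remark 1 (Dependence on the order).** Let $d=r-1$ be even, and use Wegener's [1985] monotone address function on $y\in\{\pm1\}^d$. It equals $\operatorname{sgn}\sum_iy_i$ when the sum is nonzero, and a separate factor $z_y$ otherwise. Draw $y$ uniformly from the balanced vectors and $z$ uniformly, and use the flip channel with $\sigma=1$.

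Summing over the $2^d$ possible AI readings of $y$, an AI-adaptive rule queries $z_y$ with probability at most
$$\frac{2^dk}{\binom d{d/2}}\Big(\frac{1+\rho}2\Big)^d\le k(d+1)\,0.86^{\,d}.$$
Its risk thus stays at least $1/4$ until $k$ is exponential in $r$.

## C Dependent Errors: Proof of Theorem 3

### C.1 Orders up to two

Minimizing $\partial_jf$ over the cube gives $b_j\ge\sum_{i\ne j}|b_{ij}|$. Also $\sum_jb_j=(f(\mathbf 1)-f(-\mathbf 1))/2\le1$. Hence $L:=\sum_{T\ne\emptyset}|b_T|\le3/2$. We may assume $L>0$.

Clip $A$ to the cube, which can only decrease each error. Then $\|H_T-A_T\|_2\le2\sigma$ for each monomial with $|T|\le2$. For $k\le1$, the prediction $f(A)$ has risk at most $9\sigma^2$.

For $k\ge2$, draw $m=\lfloor k/2\rfloor$ independent nonempty sets $T_i$ with probabilities $|b_T|/L$. Query their union and predict
$$f(A)+\frac Lm\sum_{i=1}^m\operatorname{sgn}(b_{T_i})\,(H_{T_i}-A_{T_i}).$$
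Given $(A,H)$, this is unbiased for $f(H)$. Its risk is at most $4L^2\sigma^2/m\le9\sigma^2/m\le36\sigma^2/(k+1)$. ∎

### C.2 Orders three and above

It suffices to treat odd orders $r=2m+1$ and $\gamma<1/2$. Set
$$p=J^{-m/(m+1)},\qquad s=pJ=p^{-1/m},\qquad M=\lceil p^{-2}\rceil,\qquad k=\lfloor J^{-\gamma}/p\rfloor,\qquad t=\lceil6/\gamma\rceil .$$
We first prove a constant lower bound on the risk without any AI signal. We work on $[0,1]^J$, which is affinely equivalent to our cube. Limits are taken as $J\to\infty$.

**Step 1: a random family of groups.** Draw $M$ groups $w\subseteq[J]$, putting each factor in each group independently with probability $p$. Define
$$\bar x=\frac1J\sum_jx_j,\qquad \phi_w(x)=\frac1s\sum_{j\in w}x_j-\bar x .$$
For fixed $x$, Bernstein's inequality gives
$$\mathbb P(|\phi_w(x)|\ge u)\le2e^{-su^2/4}\qquad(0\le u\le2). \tag{10}$$
There is $K=K(m)$ such that the following hold with probability $1-o(1)$.

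- **(a)** Every group has size at most $2s$. Every pair of factors lies in at most $\log J$ groups. The number $d_j$ of groups containing $j$ satisfies $|pd_j-1|\le\sqrt p\log J$.
- **(b)** For all $x\in[0,1]^J$, we have $p\sum_w\phi_w(x)^{2m}\le K$.
- **(c)** For every set $Q$ of at most $k$ factors, $\sum_{w:\,|w\cap Q|\ge t}|w\cap Q|\le tk$.

Property (a) follows from binomial tail bounds and a union bound.

For (b), fix $x$, and put $\psi_w=\min(|\phi_w(x)|,2)$ and $a=2^{-2m-1}$. On $[0,2]$ we have $au^{2m}\le u^2/8$. Integrating (10) gives
$$\mathbb Ee^{as\psi_w^{2m}}\le1+4mas\int_0^\infty u^{2m-1}e^{-su^2/8}\,du\le1+Cs^{1-m}=1+Csp .$$
The groups are independent and $Msp\le2J$. Hence $p\sum_w\psi_w^{2m}>K$ has probability at most $e^{(2C-aK)J}$. For large $K$, this allows a union bound over the $2^J$ vertices. Under (a), $\psi_w=|\phi_w(x)|$, and convexity extends the bound to $[0,1]^J$.

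For (c), we may take $|Q|=k$. If the sum equals $I>tk$, then some $R\le I/t$ groups have $I$ incidences with $Q$. Since $M\le J^2$ and $kp\le J^{-\gamma}$, the total probability is at most
$$\sum_{I>tk}\ \sum_{R\le I/t}J^kM^R\Big(\frac{ekRp}I\Big)^I\le\sum_{I\ge1}I\big(eJ^{3/t-\gamma}\big)^I=o(1).$$

**Step 2: the aggregator.** Let
$$F(x)=p\sum_w\phi_w(x)^r+rK\bar x .$$
We have $\partial_j\phi_w\ge-1/J$, and $r-1=2m$ is even. Property (b) therefore gives $\partial_jF\ge0$. Properties (a) and (b) give $|F|\le(r+2)K$. Let $f$ be the multilinear polynomial that agrees with $F/((r+2)K)$ at the vertices. It is a monotone aggregator of order $r$.

**Step 3: two laws with different outcomes.** For $\theta\in[0,1]$, define a law $P_\theta$ on $\{0,1\}^J$ as follows. Independently, give each group a Poisson$(\theta p)$ number of marks and each factor a Poisson$(1-\theta)$ number. A factor is *covered* if it is marked or lies in a marked group. Covered factors equal $0$, and the others are independent fair bits.

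Consider the joint randomness of the family and of $x$.

Under $P_0$, the vector $x$ is independent of the family and $\bar x\to1/(2e)$ in probability. By (10), all $|\phi_w(x)|\le s^{-1/4}$ with probability $1-o(1)$. By (b), the first term of $F$ then has absolute value at most $Ks^{-1/4}$.

Under $P_1$, the number $N$ of marked groups satisfies $pN\to1$ in probability. Given the marks, the $x_j$ are independent with mean $(1-p)^N/2$, so again $\bar x\to1/(2e)$. The unmarked groups are independent of $x$ and contribute $o(1)$ as before. Each marked group has $\phi_w(x)=-\bar x$.

By Markov's inequality, we can fix a family for each large $J$ that satisfies (a)–(c) and for which, in probability,
$$F\to\frac{rK}{2e}\ \text{ under }P_0,\qquad F\to\frac{rK}{2e}-(2e)^{-r}\ \text{ under }P_1. \tag{11}$$

**Step 4: the laws cannot be distinguished.** Fix a deterministic rule that queries distinct factors $j_1,\dots,j_k$ and outputs $D\in\{0,1\}$. Let $Q$ be the queried set. Put $\varepsilon_j=0$ if $j$ is covered, and $\varepsilon_j=1-2x_j$ otherwise.

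Given the marks, adding a mark to the group $w$ multiplies the probability of the transcript by
$$L_w=\prod_{j\in w\cap Q}(1+\varepsilon_j).$$
Adding a mark to the factor $j$ multiplies it by $1+\varepsilon_j\mathbf 1\{j\in Q\}$. For a Poisson$(\lambda)$ variable $n$ and bounded $h$, we have $\frac d{d\lambda}\mathbb Eh(n)=\mathbb E[h(n+1)-h(n)]$. Hence
$$\frac d{d\theta}\mathbb E_\theta D=\mathbb E_\theta[DZ],\qquad Z=p\sum_w(L_w-1)-\sum_{j\in Q}\varepsilon_j. \tag{12}$$

We bound $\mathbb E|Z|$ given the marks, by a nested martingale argument in the style of Girish, Tal and Wu [2021]. The variables $\varepsilon_{j_i}$ are martingale differences bounded by one.

Let $\widetilde L_w^{\,i}$ be the partial product of $L_w$ after $i$ queries, *frozen* once $t$ factors of $w$ have been queried. It lies in $[0,2^t]$. By optional stopping, $L_w$ and $\widetilde L_w^{\,k}$ have the same expectation on the event that $w$ freezes. Off that event they are equal. By (c), at most $k$ groups freeze. Therefore
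$$p\sum_w\mathbb E|L_w-\widetilde L^{\,k}_w|\le2^{t+1}pk .$$

Put $V_j^i=\sum_{w\ni j}(\widetilde L_w^{\,i}-1)$. After each $L_w$ is replaced by $\widetilde L^{\,k}_w$, the variable $Z$ becomes
$$\sum_{i=1}^k\varepsilon_{j_i}\Big[(pd_{j_i}-1)+pV_{j_i}^{i-1}-p\!\!\sum_{\substack{w\ni j_i\\ \text{already frozen}}}\!\!\widetilde L_w^{\,i-1}\Big].$$
We bound the three resulting sums in turn.

- By (a), the first has $L^2$ norm at most $\sqrt{kp}\,\log J$.
- For the second, stop $V_j^i$ just before $j$ is queried. By (a), the stopped process is a martingale with increments at most $2^t\log J$. The maximal Azuma inequality and a union bound over $j$ give $\mathbb E\max_i(V^{i-1}_{j_i})^2\le C4^tk\log^3J$. So the second sum has $L^2$ norm at most $C2^tpk\log^{3/2}J$.
- By (c), the third has absolute value at most $2^ttpk$.

Since $kp\le J^{-\gamma}$, we obtain $\mathbb E|Z|=o(1)$, uniformly in the marks and the rule. Integrating (12) gives $|\mathbb E_1D-\mathbb E_0D|=o(1)$. Averaging over seeds extends this to randomized rules.

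Now draw the factors from $(P_0+P_1)/2$. By (11), the two limiting values of $f$ differ by $\Delta=(2e)^{-r}/((r+2)K)$. Thresholding any prediction at their midpoint gives a test between $P_0$ and $P_1$, which must err with probability $1/2-o(1)$. Hence the prediction is off by at least $\Delta/4$ with probability at least $1/2-o(1)$. For large $J$, every rule without an AI signal has risk at least $\Delta^2/40$.

**Step 5: adding the AI signal.** Recode the factors as $H\in\{\pm1\}^J$, and let $\rho=(1+\sigma^2)^{-1/2}$. With probability $\rho$, set $A=H/\rho$. Otherwise set $A=E/\rho$, where $E$ consists of independent uniform signs.

Given $H$, each $A_j$ has exactly the law it has under the flip channel, so Assumption 1 holds. With probability $1-\rho\ge\sigma^2/4$, the signal is independent of $H$ and acts only as a random seed. By Step 4, every sequential rule has risk at least $\Delta^2\sigma^2/160$. The constant $\Delta$ depends only on $r$, which proves (ii). ∎
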